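# CoSaMP and Subspace Pursuit Need Exactly $K$ Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satpathi and Chakraborty proved that CoSaMP and subspace pursuit (SP) recover a $K$-sparse vector in $\lceil cK\rceil$ iterations, where $c>1$ and $c\to\infty$ as $\delta_{4K}\to0.5$ and $\delta_{3K}\to0.4859$ respectively. We show that $K$ iterations suffice, on the larger ranges $\delta_{4K}\le0.52$ and $\delta_{3K}\le0.5$. This count is optimal: for almost every sensing matrix, some signal requires $K$ iterations. The upper bound follows from a stronger fact, namely that the energy missed after $n$ iterations never exceeds that missed by the best $n$-term approximation. For large $K$, the bound $K$ extends to $\delta_{4K}\le0.57$ and $\delta_{3K}\le0.529$. For restricted isometry constants up to $0.7$, geometric convergence at any fixed rate forces termination in $K+O(1)$ iterations.

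## 1. Introduction

In compressed sensing, a vector $x\in\mathbb C^l$ with at most $K$ non-zero entries is to be found from $y=Ax$, where $A\in\mathbb C^{m\times l}$ and typically $m\ll l$. Compressive sampling matching pursuit (CoSaMP) [1] and subspace pursuit (SP) [2] do this by repeatedly enlarging a candidate support, solving a least squares problem on it and pruning the result. Their guarantees are expressed through the restricted isometry property [3].

**Definition 1.** The restricted isometry constant (RIC) $\delta_r$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$ for all $r$-sparse $v$.

The convergence condition for CoSaMP has been relaxed from $\delta_{4K}\le0.1$ [1] to $\delta_{4K}<0.38427$ [4], $\delta_{4K}<0.5$ [5] and $\delta_{4K}<0.5102$ [6]. For SP, it has been relaxed from $\delta_{3K}<0.205$ [2] to $\delta_{3K}<0.325$ [7] and $\delta_{3K}<0.4859$ [5].

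A second question is how many iterations exact recovery takes, independently of the signal. Needell and Tropp [1] gave the bound $6(K+1)$ for CoSaMP. The best bound we know of is due to Satpathi and Chakraborty [8], who adapted an argument of Bouchot, Foucart and Hitczenko [9] for hard thresholding pursuit. For $\delta_{4K}<0.5$ it reads

$$\lceil cK\rceil,\qquad c=\frac{\ln(4/\rho_{4K}^2)}{\ln(1/\rho_{4K}^2)},\qquad \rho_{4K}^2=\frac{2\delta_{4K}^2(1+2\delta_{4K}^2)}{1-\delta_{4K}^2}.\tag{1}$$

They obtained a bound of the same form for SP.

In this paper we determine the exact worst-case count in the noiseless setting, over ranges that contain all those listed above. Theorems 1 and 2 replace $\lceil cK\rceil$ by $K$, and Theorem 3 shows that $K$ cannot be lowered. As in [1, 2, 8, 9], we sort the entries of $x$ by magnitude. The new step is to compare the decrease of the missed energy in one iteration with the largest entry that is still missed. We then turn to larger RICs. Theorem 4 assumes geometric decay of the error and removes the dependence of the leading constant on the decay rate. Corollary 1 is an unconditional consequence.

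## 2. Notation and a review of the two algorithms

For an index set $B$, the vector $v_B$ agrees with $v$ on $B$ and vanishes elsewhere. We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max(a,0)$, $G=A^hA$ and $S=\operatorname{supp}(x)$. The permutation $\pi$ sorts $x$, so that $\widetilde x_i=|x_{\pi(i)}|$ is non-increasing. The best $n$-term approximation error $\sigma_n$ is given by $\sigma_n^2=\sum_{i>n}\widetilde x_i^2$. In particular, $\sigma_K=0$.

Both algorithms start from $x^0=0$ and $S^0=\emptyset$. With $g^n=A^h(y-Ax^n)=G(x-x^n)$, iteration $n\ge1$ is shown in Table 1.

**Table 1.** One iteration of CoSaMP and of SP.

| Step | CoSaMP | SP |
|---|---|---|
| Identification | $\Gamma^n$: indices of the $2K$ largest entries of $g^{n-1}$ | $\Gamma^n$: indices of the $K$ largest entries of $g^{n-1}$ |
| Augment | $U^n=S^{n-1}\cup\Gamma^n$ | same |
| Estimate | $u^n$: least squares fit to $y$ on $U^n$ | same |
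| Update | $S^n\subseteq U^n$: indices of the $K$ largest entries of $u^n$; $x^n=(u^n)_{S^n}$ | same $S^n$; $x^n$: least squares fit to $y$ on $S^n$ |

"Largest" refers to magnitude, and ties are broken arbitrarily. Once $x^n=x$, all later iterates equal $x$. The two selection thresholds are

$$\theta_n=\max_{i\notin\Gamma^{n+1}}|g^n_i|,\qquad \tau_n=\max_{i\notin S^n}|u^n_i|.$$

As in [2, 5], the selected sets have exactly the stated sizes. In [1, 8], indices of zero entries are discarded. For CoSaMP our proofs cover that convention too, because a set can be short only when its threshold is zero, and exact sizes are used only when the threshold is positive.

Put $U^0=\emptyset$ and $u^0=0$. We track the sets

$$N_n=S\setminus S^n,\qquad M_n=S\setminus U^n,\qquad P_n=N_n\setminus M_n.$$

Thus $P_n$ holds the correct indices lost by pruning, and $M_{n+1}=N_n\setminus\Gamma^{n+1}$. The associated energies are

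$$s_n=\|x_{M_n}\|^2,\qquad p_n=\|x_{P_n}\|^2,\qquad \Phi_n=\|x_{N_n}\|^2=s_n+p_n,$$

$$\eta_n=\|(x-u^n)_{U^n}\|^2,\qquad e_n=\|(x-x^n)_{S^n}\|^2.$$

Note that $\|x-x^n\|^2=\Phi_n+e_n$.

The symbol $\delta$ means $\delta_{4K}$ for CoSaMP and $\delta_{3K}$ for SP. We let $D\in(0,1)$ be any number with $\delta^2\le D$, and set $\mu=D/(1-D)$. Definition 1 gives

$$\|(Gv-v)_\Omega\|^2\le D\|v\|^2\tag{2}$$

whenever $\operatorname{supp}(v)\subseteq\Omega$ and $|\Omega|\le4K$ (for SP, $|\Omega|\le3K$).

## 3. Iteration Bound Analysis for CoSaMP and SP

### 3.1. The Bound $K$ for CoSaMP

We start with an elementary inequality, which lets us give the largest entry of a set more weight than the others.

**Lemma 1.** *Let $\theta\ge0$, let $0<a_i<b$ for $i\in B$, and suppose that $\sum_{i\in B}a_i/(b-a_i)\le L$. Then*

$$\sum_{i\in B}a_i|x_i|^2\le b\Big[\sum_{i\in B}(|x_i|-\theta)_+^2+L\theta^2\Big].$$

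*Proof.* Since $|x_i|\le(|x_i|-\theta)_++\theta$, the Cauchy–Schwarz inequality gives $a_i|x_i|^2\le b(|x_i|-\theta)_+^2+\frac{a_ib}{b-a_i}\theta^2$. Sum over $i$. ∎

The next lemma treats the Estimate and Update steps of both algorithms. The estimates (3) are known [5, 8].

**Lemma 2.** *For $n\ge1$,*

$$\eta_n\le\mu s_n,\qquad p_n\le2\eta_n,\tag{3}$$

$$\sum_{i\in P_n}(|x_i|-\tau_n)_+^2+\|(x-u^n)_{S^n}\|^2\le\eta_n,\qquad\|(x-u^n)_{S^n}\|^2\ge|N_n|\tau_n^2.\tag{4}$$

*If $\mu\le1/2$, then also*

$$\Phi_n+\|x_{N_n}\|_\infty^2\le(1+2\mu)s_n+\|x_{M_n}\|_\infty^2.\tag{5}$$

*Proof.* The vector $G(x-u^n)$ vanishes on $U^n$. Hence (2) gives $\eta_n\le D(\eta_n+s_n)$, that is, $\eta_n\le\mu s_n$.

On $P_n$ we have $|x_i-u^n_i|\ge|x_i|-\tau_n$. The set $S^n\setminus S$ has at least $|N_n|$ elements, and on it $|x_i-u^n_i|\ge\tau_n$. This proves (4). Lemma 1 with $a_i=1$, $b=2$ and $L=|N_n|$ now gives $p_n\le2\eta_n$.

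For (5), let $t=|M_n|$. If $t=0$, or if a largest entry of $x_{N_n}$ lies in $M_n$, then (5) follows from (3). Otherwise apply Lemma 1 on $P_n$, with weight $2$ on a largest entry, weight $1$ on the others, and $b=2+2/(t+1)$. The sum in Lemma 1 is at most $(t+1)+(|P_n|-1)=|N_n|$. Therefore

$$p_n+\|x_{N_n}\|_\infty^2\le\Big(2+\frac2{t+1}\Big)\mu s_n\le2\mu s_n+\frac{s_n}t\le2\mu s_n+\|x_{M_n}\|_\infty^2.$$

Adding $s_n$ gives (5). ∎

The Identification step of CoSaMP needs more care, because $g^n$ need not vanish on $S^n$. Only part (i) of the following lemma is used in this subsection.

**Lemma 3.** *In CoSaMP, let $n\ge0$, $t=|M_{n+1}|$ and $R_n=\sum_{i\in M_{n+1}}(|x_i|-\theta_n)_+^2$.*

*(i) If $\delta_{4K}\le0.52$, then $R_n+0.69\,(2K-|N_n|+t)\,\theta_n^2\le0.2873\,\Phi_n$.*

*(ii) If $\delta_{4K}\le0.57$, then $R_n+0.65\,(2K-|N_n|+t)\,\theta_n^2\le0.365\,\Phi_n$.*

*(iii) If $\delta_{4K}\le0.7$, then $R_n+0.39\,e_n\le0.6664\,\Phi_n+\tau_n\|x_{P_n}\|_1$.*

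*Proof.* See Appendix A. ∎

The counting rests on the following implication:

$$\Phi_n\le\sigma_n^2\ \text{ and }\ \Phi_{n+1}+\|x_{N_{n+1}}\|_\infty^2\le\Phi_n\quad\Longrightarrow\quad\Phi_{n+1}\le\sigma_{n+1}^2.\tag{6}$$

Indeed, if $N_{n+1}$ contains one of $\pi(1),\dots,\pi(n+1)$, then $\Phi_{n+1}\le\sigma_n^2-\widetilde x_{n+1}^2=\sigma_{n+1}^2$. If it contains none of them, the conclusion is immediate.

When $\mu\le1/2$, inequality (5) shows that the second hypothesis of (6) follows from

$$(1+2\mu)s_{n+1}+\|x_{M_{n+1}}\|_\infty^2\le\Phi_n.\tag{7}$$

**Theorem 1.** *Let $\delta_{4K}\le0.52$ and $y=Ax$ with $x$ $K$-sparse. For $0\le n\le K$, the CoSaMP iterates satisfy*

$$\|x_{S\setminus S^n}\|\le\sigma_n,\qquad\|x-x^n\|\le1.18\,\sigma_n.\tag{8}$$

*In particular, $x^K=x$.*

*Proof.* Take $D=0.2704$, so that $\mu<0.371$. Since $e_n\le\eta_n\le\mu\Phi_n$, the first inequality of (8) implies the second. We prove $\Phi_n\le\sigma_n^2$ by induction. It holds with equality for $n=0$.

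Assume it for some $n<K$, and put $t=|M_{n+1}|$. If $t=0$, then $\Phi_{n+1}=0$ by (3). So let $t\ge1$, and put $L=0.69(2K-|N_n|+t)$. Since $L\ge1.38\,t$, Lemma 3(i) and Lemma 1 with $a_i=1$ give

$$s_{n+1}\le0.2873\Big(1+\frac1{1.38}\Big)\Phi_n<\tfrac12\Phi_n.\tag{9}$$

*Case 1: $n\ge K-2$.* Here $\Phi_n\le\sigma_n^2\le2\widetilde x_{n+1}^2$. By (9) and (3), both $s_{n+1}$ and $p_{n+1}$ are less than $\widetilde x_{n+1}^2$. So $N_{n+1}$ contains none of $\pi(1),\dots,\pi(n+1)$, and $\Phi_{n+1}\le\sigma_{n+1}^2$.

*Case 2: $n=0$ and $K\ge3$.* The set $\Gamma^1$ has at least $K+t$ elements outside $S$. Applying (2) to $x$ on $S\cup\Gamma^1$ gives

$$R_0+(K+t)\theta_0^2\le D\Phi_0.$$

Use Lemma 1 on $M_1$ with $b=11/3$, weight $11/4$ on a largest entry and weight $7/4$ on the others. This is allowed because $3+\frac{21}{23}(t-1)\le K+t$. As $bD<1$ and $1+2\mu<7/4$, we obtain (7).

*Case 3: $1\le n\le K-3$.* Now $K\ge4$. Since $\Phi_n\le\sigma_1^2<\|x\|^2$, we have $|N_n|\le K-1$. By (9), $M_{n+1}\ne N_n$, so $t\le K-2$. Hence

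$$L\ge0.69(K+t+1)\ge0.69\max(t+5,\,2t+3).$$

Use Lemma 1 on $M_{n+1}$ with $b=3.48$, weight $2.742$ on a largest entry and weight $1.742$ on the others. The sum in that lemma is at most $3.72+1.01(t-1)$. This is below $0.69\cdot6$ for $t=1$, and below $0.69(2t+3)$ for $t\ge2$. As $3.48\cdot0.2873<1$, Lemma 3(i) gives (7).

In Cases 2 and 3, implication (6) completes the induction step. ∎

Table 2 compares Theorem 1 with (1). The new bound is smaller for every $\delta_{4K}\in(0,0.5)$, and the ratio of the two is unbounded.

**Table 2.** Coefficient of $K$ in the iteration bound for CoSaMP.

| $\delta_{4K}$ | 0.1 | 0.3 | 0.4 | 0.45 | 0.49 | 0.5 to 0.52 |
|---|---|---|---|---|---|---|
| Bound (1), from [8] | 1.36 | 1.95 | 3.02 | 5.11 | 21.8 | none |
| Theorem 1 | 1 | 1 | 1 | 1 | 1 | 1 |

### 3.2. The Bound $K$ for Subspace Pursuit

In SP the vector $g^n$ vanishes on $S^n$, so the counterpart of Lemma 3 has a short proof.

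**Lemma 4.** *In SP, for $n\ge0$ and $t=|M_{n+1}|$,*

$$\sum_{i\in M_{n+1}}(|x_i|-\theta_n)_+^2+(K-|N_n|+t)\theta_n^2+(1-D)e_n\le D\Phi_n.$$

*In particular, $s_{n+1}\le2D\Phi_n$ and $e_n\le\mu\Phi_n$.*

*Proof.* Apply (2) to $x-x^n$ on $S\cup U^{n+1}$. The right side is $D(\Phi_n+e_n)$. On the left, $S^n$ contributes $e_n$, and each $i\in M_{n+1}$ contributes at least $(|x_i|-\theta_n)_+^2$.

If $\theta_n>0$, then $\Gamma^{n+1}$ is disjoint from $S^n$ and meets $N_n$ in $|N_n|-t$ indices. Its other $K-|N_n|+t$ indices lie outside $S\cup S^n$ and contribute at least $\theta_n^2$ each. This proves the inequality. The bound on $s_{n+1}$ follows from Lemma 1 with $a_i=1$ and $b=2$. ∎

**Theorem 2.** *Let $\delta_{3K}\le1/2$ and $y=Ax$ with $x$ $K$-sparse. Then the SP iterates satisfy (8) for $0\le n\le K$. In particular, $x^K=x$.*

*Proof.* Take $D=1/4$, so that $\mu=1/3$. As before, it is enough to prove $\Phi_n\le\sigma_n^2$ by induction, and we may assume $t=|M_{n+1}|\ge1$.

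Nothing is pruned in the first iteration, because $|U^1|=K$. Thus $N_1=M_1$, and Lemma 4 gives $\Phi_1+\|x_{N_1}\|_\infty^2\le2s_1\le\Phi_0$. So (6) applies for $n=0$.

For $n\ge1$, the induction hypothesis gives $|N_n|\le K-1$. The coefficient of $\theta_n^2$ in Lemma 4 is then at least $t+1$. Use Lemma 1 on $M_{n+1}$ with $b=4$, weight $8/3$ on a largest entry and weight $5/3$ on the others. This is allowed because $2+\frac57(t-1)\le t+1$. The result is (7), and (6) applies. ∎

The constant $1/2$ is the largest for which (8) holds for all $K$. To see this, take $K=2$ and

$$x=(1+\epsilon,1,0,\dots,0),\qquad g=(\tfrac12,1,\tfrac12+\epsilon,0,\dots,0).$$

Let $\delta'=\|g-x\|/\|x\|$, which tends to $1/2$ as $\epsilon\to0$. Let $E$ be the reflection that takes $x$ to $(g-x)/\delta'$, and put $A=(I+\delta'E)^{1/2}$. Then $\delta_{3K}\le\delta'$ and $g^0=g$. So $S^1=\{2,3\}$ and $\Phi_1>\sigma_1^2$. This example concerns (8) only, and does not rule out recovery in $K$ iterations at larger RICs.

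### 3.3. Necessity of $K$ Iterations

Needell and Tropp [1, Appendix B] explain informally that rapidly decaying signals are slow to recover, since one large residual entry contaminates all the correlations. We turn this idea into a statement about almost every matrix. No RIC assumption is needed.

**Theorem 3.** *Let $m\ge3K$ and $l\ge4K$. For Lebesgue almost every $A\in\mathbb C^{m\times l}$, and for each of the two algorithms, there is a $K$-sparse $x$ with $x^n\ne x$ for all $n<K$.*

*Proof.* We first establish two properties of almost every $A$.

(G1) *Any $3K$ columns of $A$ are independent, and every $2K\times2K$ submatrix of $G$ is non-singular.*

The first claim is standard. For the second, the minor with row set $I$ and column set $J$ is a polynomial in the real and imaginary parts of $A$. It is non-zero when the columns indexed by $I$ and those indexed by $J$ form the same orthonormal system. So it vanishes only on a null set.

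For $T\subseteq U$ with $|U|\le3K$, consider the two linear maps $x\mapsto u$ and $x\mapsto G(x-u_T)$, where $u$ is the least squares fit to $Ax$ on $U$. Every $u^n$ and $g^n$ is the value at $x$ of one of these finitely many maps. Call $x$ *regular* if, for each such map $w$, the non-zero entries of $w(x)$ have distinct magnitudes.

(G2) *For every $S$ with $|S|\le K$, the regular vectors are dense in $\mathbb C^S$.*

It suffices that, for $i\ne j$, the polynomial $|w_i|^2-|w_j|^2$ is not identically zero on $\mathbb C^S$ unless $w_i$ is. Replace $A$ by $A\Delta$ and $x$ by $\Delta^{-1}x$, where $\Delta$ is a positive diagonal matrix. The values of the two maps are multiplied by $\Delta^{-1}$ and $\Delta$ respectively. For fixed $A$, each requirement therefore fails for at most one value of $\Delta_{ii}/\Delta_{jj}$. By Fubini's theorem, (G2) holds for almost every $A$.

Fix $A$ with both properties. We show by induction on $k\le K$ that some regular $x$ with $k$ non-zero entries has $x^n\ne x$ for all $n<k$. This is clear for $k=1$. Take such an $x$ with $k<K$. We check that the selections $\Gamma^1,S^1,\dots,S^{k-1},\Gamma^k$ involve no ties.

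For $n<k$, the vector $x-x^n$ is non-zero and $2K$-sparse. By (G1), $g^n$ has fewer than $2K$ zero entries, and hence more than $2K$ non-zero ones. By regularity, $\Gamma^{n+1}$ is determined by strict inequalities.

Now let $1\le n<k$. In the first iteration of SP we have $S^1=U^1$, so there is nothing to select. In all other cases $|U^n|\ge2K$. If $u^n$ were $K$-sparse, then $x-u^n$ would be $2K$-sparse with $G(x-u^n)$ vanishing on $U^n$. By (G1) this would give $u^n=x$, and so $x^n=x$. Hence $u^n$ has more than $K$ non-zero entries, and $S^n$ is also determined by strict inequalities.

These selections are therefore the same for all $x'$ close to $x$. Choose $j\notin S\cup U^k$, which is possible because $|S\cup U^k|<4K$. By (G2), we can choose a regular $x'$ close to $x$ with support $S\cup\{j\}$. By continuity, $x'$ is not recovered before iteration $k$. It is not recovered at iteration $k$ either, because $j\notin U^k$. ∎

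For $l\ge4K$, the worst-case count is thus exactly $K$ for almost every matrix covered by Theorem 1 or Theorem 2, however small its RIC. In particular, the SP bound $\lceil1.5K/\ln(1/\rho_{3K})\rceil$ quoted in [8] from [2], where $\rho_{3K}$ is the decay rate of SP, cannot hold when it falls below $K$.

### 3.4. Extension to Larger Values of the RIC

We say that a run *decays geometrically* with constants $C\ge1$ and $\rho\in(0,1)$ if

$$\Phi_{n+j}\le C\rho^j\Phi_n\qquad\text{for all }n,j\ge0.\tag{10}$$

For both algorithms, $s_n\le\Phi_n\le(1+2\mu)s_n$ and $\Phi_n\le\|x-x^n\|^2\le(1+\mu)\Phi_n$. So a one-step contraction in any of these metrics, such as those in [5, 6, 8], implies (10).

The method of [8, 9] turns a contraction into a bound $cK$, with $c\to\infty$ as the rate tends to $1$. We show that the rate affects only an additive constant. The tool is an inequality that couples the Identification and Estimate steps.

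**Lemma 5.** *If $D\le1/2$, then for both algorithms and all $n\ge0$,*

$$\eta_{n+1}\le D^2(\Phi_n+e_n-s_{n+1})+2D\,\theta_n\|x_{M_{n+1}}\|_1.$$

*Proof.* See Appendix B. ∎

**Theorem 4.** *For all $C\ge1$ and $\rho\in(0,1)$ there are integers $B$ and $K_0$, depending only on $C$ and $\rho$, such that every run of CoSaMP or SP satisfying (10) has the following properties.*

*(a) If $\delta\le0.7$, then $x^{K+B}=x$.*

*(b) If $\delta\le0.57$ and $K\ge K_0$, then $x^K=x$.*

*Proof.* Take $D=0.49$ in (a). Take $D=0.325$ in (b), and read $B$ as $0$ there. All implied constants depend only on $C$ and $\rho$.

Since $\Phi_n$ takes finitely many values and tends to zero, there is a first $n^*$ with $N_{n^*}=\emptyset$. Then $x^{n^*}=x$. Suppose that $n^*>K+B$.

*Step 1: an iteration after which every missed index is missed again.* Put $V_n=\bigcup_{j\ge n}N_j$ and $C_1=C/(1-\rho)$. By (10),

$$\|x_{V_{n+j}}\|^2\le C_1\rho^j\Phi_n.\tag{11}$$

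Fix an integer $r$ with $C_1\rho^r<1$. Then $V_{n+r}\subsetneq V_n$ for every $n<n^*$, so $n^*-n\le r|V_n|$. (Counting geometrically decreasing subset sums is a familiar device; compare [10].)

Now let $n$ be the last index in $\{0,\dots,n^*\}$ that maximizes $n^*-n-|V_n|$. Put $V=V_n$ and $k=|V|$. The maximum is at least $n^*-K>B$. Hence $n^*-n>k$ and $k>B/r$. By the choice of $n$,

$$|V_{n+j}|>k-j\qquad(1\le j\le k).\tag{12}$$

In particular, $V_{n+1}=V\supseteq N_n$. Since $M_{j+1}\subseteq M_j\cup P_j$, we also have $V_{n+1}=M_{n+1}\cup\bigcup_{j>n}P_j$. Writing $\gamma_j=\Phi_j-s_{j+1}$, we conclude that

$$\gamma_n\le\Lambda:=\sum_{j>n}p_j.\tag{13}$$

Scale $x$ so that $\Phi_n=1$.

*Step 2: the thresholds are negligible.* By (12), one of the $j$ largest entries of $x_V$ lies in $V_{n+j}$. By (11), the $j$-th largest is then at most $(C_1\rho^j)^{1/2}$. For $j\ge n$ we have $\|x_{N_j}\|_1\le\Phi_j^{1/4}\sum_{i\in V}|x_i|^{1/2}$, and therefore

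$$\sum_{j\ge n}\|x_{N_j}\|_1=O(1).\tag{14}$$

Let $j\ge n$. By (2), $K\theta_j^2\le\|(g^j)_{\Gamma^{j+1}}\|^2\le4\|x-x^j\|^2=O(1)$. If $\tau_j>0$, then $S^j$ has at least $k$ indices outside $S\setminus V$, and $x$ agrees with $x_V$ on them. So $\sqrt k\,\tau_j\le\|x_V\|+\sqrt{\eta_j}=O(1)$. Thus

$$\theta_j=O(K^{-1/2}),\qquad\tau_j=O(k^{-1/2}).$$

Below, $\lesssim$ denotes an inequality up to additive errors whose sum over $j\ge n$ is $O(k^{-1/2})$ in (a) and $O(K^{-1/2})$ in (b). By (14), multiples of $\theta_j\|x_{N_j}\|_1$ are such errors in both parts, and multiples of $\tau_j\|x_{N_j}\|_1$ are such errors in (a). The errors become arbitrarily small when $B$, respectively $K_0$, is large.

Lemma 5 now reads

$$\eta_{j+1}\lesssim D^2(\gamma_j+e_j).\tag{15}$$

We shall also use $(\xi-\theta)_+^2\ge\xi^2-2\theta\xi$ for $\xi,\theta\ge0$. Together with (4) in part (a), and by (3) in part (b), we get $p_j\lesssim a\eta_j$ for $j>n$, where $a=1$ in (a) and $a=2$ in (b).

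*Step 3: contradiction for CoSaMP.* Put $\Psi_j=\Phi_j+e_j$. By (3) and (4), $\Psi_j\lesssim s_j+b\eta_j$ for $j>n$, where $b=1$ in (a) and $b=3$ in (b). So (15) gives

$$(1-bD^2)\,\eta_{j+1}\lesssim D^2(\Psi_j-\Psi_{j+1}).$$

Summing over $j\ge n$ gives $\Lambda\lesssim\omega\Psi_n$, where $\omega=aD^2/(1-bD^2)$. By (13),

$$1\lesssim s_{n+1}+\omega(1+e_n).\tag{16}$$

In (a), $\omega<0.32$, and Lemma 3(iii) gives $s_{n+1}+0.39\,e_n\lesssim0.6664$. So (16) gives $1\lesssim0.99$.

In (b), $\omega<0.31$. Applying (2) to $x-x^n$ gives $s_{n+1}\lesssim D\Psi_n$, and we know that $\Psi_n\le1/(1-D)$. So (16) gives $1\lesssim0.635/0.675<0.95$.

Both conclusions are false once the errors are small.

*Step 4: contradiction for SP.* Lemma 4 gives $s_{j+1}+(1-D)e_j\lesssim D\Phi_j$, that is, $s_{j+1}+e_j\lesssim\mu\gamma_j$. Inserting this in (15) gives

$$\eta_{j+1}+D^2s_{j+1}\lesssim D^2(1+\mu)\gamma_j.\tag{17}$$

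Since $s_{j+1}\ge\eta_{j+1}/\mu$, it follows that

$$p_{j+1}\lesssim\zeta\gamma_j,\qquad\zeta=\frac{aD^2(1+\mu)}{1+D^2/\mu}.$$

In both parts, $aD^2\le\zeta<1$. We have $\sum_{j>n}\gamma_j=s_{n+1}+\Lambda$, so $\Lambda\lesssim p_{n+1}+\zeta(s_{n+1}+\Lambda)$. Using (17) for $j=n$, and then $s_{n+1}\lesssim\mu\gamma_n$, we get

$$(1-\zeta)\Lambda\lesssim aD^2(1+\mu)\gamma_n+(\zeta-aD^2)s_{n+1}\lesssim(aD^2+\zeta\mu)\gamma_n.$$

With (13), this gives $\big(1-aD^2-\zeta(1+\mu)\big)\gamma_n\lesssim0$. The coefficient exceeds $0.02$ in (a) and $0.4$ in (b). But $\gamma_n=1-s_{n+1}\gtrsim1-D$, which is again a contradiction. ∎

Part (a) is conditional on (10), and we do not assert that (10) holds for every matrix with $\delta\le0.7$. The lemmas above do establish it on smaller ranges.

**Corollary 1.** *There is an absolute constant $K_0$ such that, for $K\ge K_0$, CoSaMP recovers every $K$-sparse vector within $K$ iterations if $\delta_{4K}\le0.57$, and SP does so if $\delta_{3K}\le0.529$.*

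*Proof.* By Theorem 4(b), it is enough to prove (10) with absolute constants. For SP take $D=0.28$. Lemma 4 and (3) give $\Phi_{n+1}\le2D(1+2\mu)\Phi_n\le0.996\,\Phi_n$.

For CoSaMP take $D=0.325$. Let $t=|M_{n+1}|$, which we may assume positive, and put $w=t/K$. Lemma 3(ii) and Lemma 1 with $a_i=1$ give

$$s_{n+1}\le0.365\,\frac{1+2.54w}{1+w}\,\Phi_n.$$

Since $|P_{n+1}|\le K-t$, inequality (4) and Lemma 1 with $a_i=1$ and $b=2-w$ give $p_{n+1}\le(2-w)\mu s_{n+1}$. (If $w=1$, then $P_{n+1}$ is empty.) So $\Phi_{n+1}\le(1.963-0.481w)s_{n+1}$.

Finally, $(1+2.54w)(1.963-0.481w)\le2.7(1+w)$, because the difference $0.737-1.80502w+1.22174w^2$ has negative discriminant. Hence $\Phi_{n+1}\le0.9855\,\Phi_n$. ∎

## Appendix A. Proof of Lemma 3

We drop the index $n$, and write $T=S^n$ and $\Gamma=\Gamma^{n+1}$. Put

$$h=x-u,\qquad d=u_{U\setminus T},\qquad Q=U\setminus(S\cup T).$$

The vector $x-x^n=h+d$ equals $h$ on $T$, equals $x$ on $N$, and vanishes elsewhere. Since $(Gh)_U=0$, we have $g_U=(Gd)_U$.

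Let $J$ index the $2K$ largest entries of $g$ outside $S\cup T$, or all of them if there are fewer. Then

$$\|g_Q\|\le\|g_J\|,\qquad\|g_{T\cup J}\|^2\ge\|g_{\Gamma\setminus N}\|^2\ge(2K-|N|+t)\theta^2.\tag{A.1}$$

The first inequality holds because $|Q|\le2K$ if $\tau>0$, while $d=0$ and $g_Q=0$ if $\tau=0$. The last one holds because $|\Gamma\cap N|=|N|-t$.

Apply (2) to $h+d$ on $S\cup T\cup J$, and to $z=\alpha h-\beta d$ on $S\cup U$, where $\alpha,\beta>0$ will be chosen below. This gives

$$\|(g-x)_N\|^2+\|(g-h)_T\|^2+\|g_J\|^2\le D\big(\Phi+\|h_T\|^2\big),$$

$$\|(z+\beta g)_U\|^2\le D\|z_U\|^2+D\alpha^2\big(\Phi-\|x_P\|^2\big).$$

On $T$ we have $z=\alpha h$, and on $P$ we have $z=\alpha x-(\alpha+\beta)d$. On $Q$ we use $|z_i+\beta g_i|^2-D|z_i|^2\ge-\mu\beta^2|g_i|^2$ together with (A.1). Adding the two inequalities yields

$$\|(g-x)_M\|^2+\sum_{i\in P}F_i+\sum_{i\in T}H_i+(1-\mu\beta^2)\|g_J\|^2\le D(1+\alpha^2)\Phi,\tag{A.2}$$

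where

$$H_i=(1-D)(1+\alpha^2)|h_i|^2-2(1-\alpha\beta)\operatorname{Re}(\bar h_ig_i)+(1+\beta^2)|g_i|^2,$$

$$\begin{aligned}F_i={}&(1+\alpha^2)|x_i|^2-2(1-\alpha\beta)\operatorname{Re}(\bar x_ig_i)+(1+\beta^2)|g_i|^2+(1-D)(\alpha+\beta)^2|d_i|^2\\&-2\beta(\alpha+\beta)\operatorname{Re}(\bar g_id_i)-2(1-D)\alpha(\alpha+\beta)\operatorname{Re}(\bar x_id_i).\end{aligned}$$

*Parts (i) and (ii).* We claim that, for the parameters in Table 3,

$$H_i\ge\kappa|h_i|^2+\chi|g_i|^2,\qquad F_i+\kappa|d_i|^2\ge|x_i-0.93g_i|^2.\tag{A.3}$$

The differences between the two sides are Hermitian forms in $(h_i,g_i)$ and in $(x_i,g_i,d_i)$. Their matrices are

$$X=\begin{pmatrix}(1-D)(1+\alpha^2)-\kappa&\alpha\beta-1\\\alpha\beta-1&1+\beta^2-\chi\end{pmatrix},$$

$$Y=\begin{pmatrix}\alpha^2&\alpha\beta-0.07&-(1-D)\alpha(\alpha+\beta)\\\alpha\beta-0.07&\beta^2+0.1351&-\beta(\alpha+\beta)\\-(1-D)\alpha(\alpha+\beta)&-\beta(\alpha+\beta)&(1-D)(\alpha+\beta)^2+\kappa\end{pmatrix}.$$

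The diagonal of $X$ is positive. Table 3 lists $\det X$ and the Gaussian elimination pivots of $Y$, which show that both matrices are positive definite. This proves (A.3).

**Table 3.** Parameters for parts (i) and (ii).

| | (i) | (ii) |
|---|---|---|
| $D$ | 0.2704 | 0.325 |
| $\alpha,\ \beta$ | 0.25, 0.9 | 0.35, 0.85 |
| $\kappa,\ \chi$ | 0.23, 0.69 | 0.29, 0.65 |
| $D(1+\alpha^2)$ | 0.2873 | 0.3648… |
| $1-\mu\beta^2$ | 0.699… | 0.652… |
| $\det X$ | 0.0099… | 0.0080… |
| pivots of $Y$ | 0.0625, 0.5607, 0.018… | 0.1225, 0.4351, 0.046… |

By (4), $\|d_P\|^2\le|P|\tau^2\le\|h_T\|^2$. Also $1-\mu\beta^2\ge\chi$. Inserting (A.3) in (A.2) therefore gives

$$\sum_{i\in N}(|x_i|-|g_i|)_+^2+\chi\|g_{T\cup J}\|^2\le D(1+\alpha^2)\Phi.$$

On $M_{n+1}\subseteq N$ we have $|g_i|\le\theta$. Parts (i) and (ii) now follow from (A.1).

*Part (iii).* Take $D=0.49$ and $\alpha=\beta=0.6$. Then $D(1+\alpha^2)=0.6664$ and $\mu\beta^2<1$. Minimizing over $g_i$ gives

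$$H_i\ge(0.6936-0.4096/1.36)|h_i|^2\ge0.39|h_i|^2.$$

Moreover,

$$\begin{aligned}F_i={}&|x_i-0.64g_i|^2+0.36|x_i|^2-0.7344\operatorname{Re}(\bar x_id_i)\\&+\big[0.9504|g_i|^2-1.44\operatorname{Re}(\bar g_id_i)+0.7344|d_i|^2\big].\end{aligned}$$

The bracket is non-negative, since $0.9504\cdot0.7344>0.72^2$. So $F_i\ge(|x_i|-|g_i|)_+^2-\tau|x_i|$. As $\|h_T\|^2=e_n$, inequality (A.2) gives (iii). ∎

## Appendix B. Proof of Lemma 5

Write $U=U^{n+1}$ and $M=M_{n+1}$, and put

$$w=x_M,\qquad q=(x-u^{n+1})_U,\qquad v=(x-x^n)_U.$$

Then $\|q\|^2=\eta_{n+1}$ and $\|v\|^2=\Phi_n+e_n-s_{n+1}$. The normal equations give $f:=(Gq)_U=-(Gw)_U$. Put $W=\langle Gw,w\rangle$ and $Q=\langle Gq,q\rangle$, so that $\langle Gw,q\rangle=-Q$.

Let $\nu=\sqrt{1-D}$, $c=1-\nu$ and $z=q+cw$. Expanding (2) for $z$ on $U\cup M$ gives

$$\|(Gz)_U\|^2+\|(Gz)_M\|^2+\nu^2\big(\|q\|^2+c^2\|w\|^2\big)\le2\langle Gz,z\rangle=2(1-2c)Q+2c^2W.$$

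Here $(Gz)_U=\nu f$, and

$$\|(Gz)_M\|^2+\nu^2c^2\|w\|^2\ge-2\nu c\operatorname{Re}\langle Gz,w\rangle=-2\nu c\,(cW-Q).$$

Since $c(1+\nu)=D$, these relations give

$$\nu^2\big(\|f\|^2+\|q\|^2\big)\le2(\nu-D)Q+2cDW.$$

Now $\nu\ge D$ because $D\le1/2$. Also $2Q=2\langle f,q\rangle\le\|f\|^2+\|q\|^2$ and $\nu^2-(\nu-D)=c$. Dividing by $c$, we obtain

$$\|f\|^2+\|q\|^2\le2DW.$$

Finally, $g^n=G(w+v)$, so $\operatorname{Re}\langle g^n,w\rangle=W-\operatorname{Re}\langle v,f\rangle$. Therefore

$$2D\operatorname{Re}\langle g^n,w\rangle\ge\|q\|^2+\|f\|^2-2D\|v\|\|f\|\ge\|q\|^2-D^2\|v\|^2.$$

The left side is at most $2D\theta_n\|w\|_1$, since $|g^n_i|\le\theta_n$ on $M$. ∎
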